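# Strong convergence and optimal sample complexity for the variational inclusion and the split fixed point problem with noisy operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Yin gave a strongly convergent method for a monotone variational inclusion coupled with a split fixed point problem for two Lipschitz pseudocontractions. We obtain almost sure strong convergence to the same solution under weaker hypotheses. The single-valued part of the inclusion is only monotone and Lipschitz, and it and both pseudocontractions are observed through unbiased noise with a known bound on the $p$-th moment, $1<p\le2$. For $p=1$, no method converges to a solution on all such problems. We also determine the worst-case number of observations needed to reach residual $\varepsilon$ at a fixed positive noise level. If the domain space has dimension $d$ and the image space is unrestricted, this number has order $\varepsilon^{-p'-dp'/(d+p')}$, where $p'=p/(p-1)$. For $d=\infty$ the order is $\varepsilon^{-2p'}$. Our strongly convergent algorithm attains it up to a factor $\log\log(1/\varepsilon)$.

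**Keywords:** Variational inclusion, split fixed point, pseudocontractive operator, noisy evaluation, sample complexity.

**MSC2020:** 47J25, 47H09, 62L20, 90C60.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces. Given a maximal monotone operator $f:H_1\to2^{H_1}$ and a monotone operator $g:H_1\to H_1$, the variational inclusion asks for $x\in H_1$ such that
$$0\in f(x)+g(x).\tag{1}$$
We write $\Omega_1$ for its solution set. For $g=0$ this is the zero problem for $f$. When $f$ is a normal cone, it is a variational inequality.

Given a bounded linear operator $A:H_1\to H_2$ and operators $\psi:H_1\to H_1$ and $\varphi:H_2\to H_2$, the split fixed point problem asks for
$$x\in Fix(\psi)\quad\text{with}\quad Ax\in Fix(\varphi).\tag{2}$$
We write $\Omega_2$ for its solution set and put $\Gamma=\Omega_1\cap\Omega_2$. Censor and Segal [6] treated (2) for directed operators, and Moudafi [16] for demicontractive ones. Taiwo, Alakoya and Mewomo [19] combined it with an inclusion in Banach spaces.

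Zhao and Yin [22, Theorem 3.1] assumed that $\Gamma\neq\emptyset$, that $g$ is inverse strongly monotone, and that $\varphi,\psi$ are Lipschitz pseudocontractions. For a $\varpi$-strongly positive operator $B$ and a $\kappa$-contraction $\phi$ with $\kappa<\varpi$, their iterates converge strongly to the unique point satisfying
$$q^\dagger=proj_\Gamma(I+\phi-B)(q^\dagger).\tag{3}$$
This theorem requires exact operator values. So does recent work on (1) aimed at weaker continuity assumptions, such as [2].

Noisy evaluations have been studied extensively for a single inclusion or fixed point equation. Under bounded variance, mini-batch extragradient methods reach residual $\varepsilon$ with about $\varepsilon^{-4}$ samples [4, 13]. For one monotone Lipschitz equation, recursive regularization reduces this to $\varepsilon^{-2}$ up to logarithms [7], which is nearly optimal [10]. See [5, 14, 18] for related work on anchored and accelerated methods.

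We extend the theorem of Zhao and Yin to noisy operators and determine the cost of the noise. We assume that $\Gamma\ne\emptyset$ and that upper bounds for the Lipschitz constants, the operator norms and the noise level are known.

(a) Let $g$ be merely monotone and Lipschitz, and let $g,\varphi,\psi$ be observed with unbiased errors of bounded $p$-th moment, $1<p\le2$. Then our algorithm converges strongly to (3) almost surely, with an explicit bound on the number of samples (Theorem 3.1).

(b) At a fixed positive noise level, we determine the worst-case sample complexity up to constants in every dimension $d=\dim H_1$ (Theorem 3.2). The upper bound holds for all $H_2$, and the lower bound uses $H_2=H_1\times\mathbb R$. Under bounded variance the order is
$$\varepsilon^{-4+4/(d+2)}.$$
It equals $\varepsilon^{-8/3}$ on the line, $\varepsilon^{-3}$ in the plane and $\varepsilon^{-4}$ in infinite dimension. Thus the order $\varepsilon^{-2}$ known for one equation is unattainable for the split problem, even with a scalar unknown. The algorithm in (a) is optimal up to a factor $\log\log(1/\varepsilon)$.

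(c) The condition $p>1$ cannot be relaxed to $p=1$ for any method (Theorem 3.3).

To our knowledge, the exponents in (b) had not been determined before. Several tools are borrowed. The infinite-dimensional upper bound adapts Tseng's method [20] and its mini-batch form [4], and uses a bounded domain to control heavy tails as in [15]. The finite-dimensional bound uses shallow cuts [11], noisy localization in the spirit of [1], and median elimination [9]. Robust medians and oracles that rarely reveal information go back to [17]. The obstruction in (c) is akin to one in hypothesis testing [8]. The main new step is a balance between localization and random search, together with a family of proximity operators showing that this balance is optimal.

## 2. Preliminaries

Let $H$ be a real Hilbert space. All random vectors are strongly measurable.

**Definition 2.1.** An operator $S:H\to H$ is *pseudocontractive* if $I-S$ is monotone. It is *firmly nonexpansive* if $\|Sx-Sy\|^2\le\langle Sx-Sy,x-y\rangle$ for all $x,y$. A bounded linear operator $B$ is *$\varpi$-strongly positive* if it is self-adjoint and $\langle Bx,x\rangle\ge\varpi\|x\|^2$ for all $x$. In that case $\|I-\lambda B\|\le1-\lambda\varpi$ for $0<\lambda\le1/\|B\|$.

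The first lemma is the case $f=0$, $g=M$, $\sigma=1$, $\varphi=\psi=I$ of [22, Theorem 3.1].

**Lemma 2.1** ([22]). *Let $M$ be firmly nonexpansive with $\Gamma=M^{-1}(0)\ne\emptyset$. Let $B$ be $\varpi$-strongly positive and $\phi$ a $\kappa$-contraction, $\kappa<\varpi$. If $\lambda_k\in(0,1)$, $\lambda_k\to0$ and $\sum\lambda_k=\infty$, then every sequence satisfying*
$$\bar u_{k+1}=\lambda_k\phi(\bar u_k)+(I-\lambda_kB)(\bar u_k-M\bar u_k)$$
*converges strongly to the point (3).*

**Lemma 2.2** ([21]). *Let $a_k,\mu_k\ge0$ and $\gamma_k\in[0,1]$ satisfy $a_{k+1}\le(1-\gamma_k)a_k+\mu_k$. If $\sum\gamma_k=\infty$ and $\sum\mu_k<\infty$, then $a_k\to0$.*

**Lemma 2.3** ([3]). *For $1\le p\le2$, martingale differences in $H$ satisfy $\mathbb E\|\sum_{i=1}^n\xi_i\|^p\le2\sum_{i=1}^n\mathbb E\|\xi_i\|^p$.*

The result in [3] is for scalars. It transfers to $H$ because $\|x\|^p$ is a constant multiple of $\mathbb E|W(x)|^p$ for an isonormal Gaussian process $W$.

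**Lemma 2.4** ([12]). *Let $U$ be the closed unit ball of $\mathbb R^d$. For every convex body $Q\subset\mathbb R^d$ there are a point $x_Q$ and an invertible matrix $T$ such that $x_Q+TU\subset Q\subset x_Q+dTU$.*

**Lemma 2.5** (cf. [17]). *Let $a_1,\dots,a_{2t-1}$ be successive estimates of $a\in H$ with $\mathbb E[\|a_i-a\|\mid\text{past}]\le\delta$. Among the closed balls centered at some $a_i$ and containing at least $t$ of the estimates, take a smallest one, and call its center $\hat a$ the median. Then*
$$\mathbb P(\|\hat a-a\|>3\lambda)\le(4\delta/\lambda)^t\qquad(\lambda>0).$$
*In particular, $\mathbb P(\|\hat a-a\|>24\delta)\le2^{-t}$. For $t=3$ we have $\mathbb E\|\hat a-a\|^2\le C\delta^2$ with an absolute constant $C$.*

*Proof.* If $t$ estimates lie within $\lambda$ of $a$, the chosen ball has radius at most $2\lambda$ and contains one of them. Hence $\|\hat a-a\|\le3\lambda$. Otherwise some $t$ estimates all have error greater than $\lambda$. For each of the at most $4^t$ index sets, this has probability at most $(\delta/\lambda)^t$, by the conditional Markov inequality. The last assertion follows by integrating the tail. □

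**Lemma 2.6.** *Let $\Psi\le\Phi$ be continuous convex functions on $H$, and let $y=\operatorname{prox}_\Psi(z)$ be the minimizer of $\Psi+\frac12\|\cdot-z\|^2$. Then $\|\operatorname{prox}_\Phi(z)-y\|^2\le2(\Phi(y)-\Psi(y))$.*

*Proof.* Put $y'=\operatorname{prox}_\Phi(z)$. Strong convexity, the inequality $\Psi\le\Phi$ and the minimality of $y'$ give
$$\Psi(y)+\tfrac12\|y-z\|^2+\tfrac12\|y'-y\|^2\le\Phi(y')+\tfrac12\|y'-z\|^2\le\Phi(y)+\tfrac12\|y-z\|^2.\qquad\square$$

## 3. Main results

Put $\mathbf H=H_1\times H_1\times H_2$ and
$$Kx=(x,x,Ax),\qquad \mathbf g(z)=\big(g(z_1),\,z_2-\psi(z_2),\,z_3-\varphi(z_3)\big).$$
We make the following assumptions.

**(A1)** The operator $f$ is maximal monotone, $g$ is monotone, $\varphi$ and $\psi$ are pseudocontractive, $A$ is bounded and linear, and $\Gamma\neq\emptyset$. We know a common Lipschitz constant $L\ge1$ of $g$, $I-\psi$ and $I-\varphi$, and a number $\ell\ge\sqrt{2+\|A\|^2}$.

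**(A2)** The operator $B$ is $\varpi$-strongly positive and $\phi$ is a $\kappa$-contraction on $H_1$, with $\kappa<\varpi$.

**(A3)** The operators $g,\psi,\varphi$ are accessible only by *queries*. A query at $z\in\mathbf H$ returns $\mathbf g(z)+\xi$, where
$$\mathbb E[\xi\mid\text{past}]=0,\qquad\mathbb E[\|\xi\|^p\mid\text{past}]\le\nu^p.$$
The numbers $p\in(1,2]$ and $\nu\ge0$ are known. The resolvent of $f$ and the operators $A,A^*,B,\phi$ are evaluated exactly.

The problems in [22] satisfy these assumptions with $\nu=0$. Let $d=\dim H_1\in\{1,2,\dots,\infty\}$ and define
$$p'=\frac p{p-1},\qquad\frac1\theta=\frac1d+\frac1{p'},\qquad b(\delta)=1+\Big(\frac\nu\delta\Big)^{p'}.\tag{4}$$
Unless stated otherwise, $C$ denotes constants depending only on $p,\ell,d$. When a procedure is applied at a random point, its guarantees are understood conditionally on the past.

Let $\sigma=1/(2L)$, $G=\sigma\mathbf g$, $F(z)=\sigma f(z_1)\times\{0\}\times\{0\}$ and $J=(I+F)^{-1}$. Then $G$ is monotone and $\frac12$-Lipschitz, $\|K\|\le\ell$, and $\Gamma=\{x:0\in(F+G)(Kx)\}$. We measure accuracy by the residual $r(x)=\|Kx-J(Kx-GKx)\|$. Explicitly,
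$$r(x)^2=\|x-(I+\sigma f)^{-1}(x-\sigma g(x))\|^2+\sigma^2\|x-\psi(x)\|^2+\sigma^2\|Ax-\varphi(Ax)\|^2.$$
It vanishes exactly on $\Gamma$.

For $v\in\mathbf H$, the map $z\mapsto J(v-Gz)$ is a $\frac12$-contraction. Write its fixed point as $v-Yv$, and put $M=\ell^{-2}K^*YK$.

**Lemma 3.1.** *The operators $Y$ and $M$ are firmly nonexpansive, $YK$ vanishes on $\Gamma$, $M^{-1}(0)=\Gamma$, and*
$$r(x)^2\le3\ell^2\langle Mx,x-q\rangle\qquad(x\in H_1,\ q\in\Gamma).\tag{5}$$

*Proof.* The vector $Yv$ is characterized by $Yv\in(F+G)(v-Yv)$. Thus $YKq=0$ for $q\in\Gamma$, and the monotonicity of $F+G$ makes $Y$ firmly nonexpansive. Consequently,
$$\langle Mx-My,x-y\rangle\ge\ell^{-2}\|YKx-YKy\|^2\ge\|Mx-My\|^2.$$
The contraction property gives $r(x)\le\frac32\|YKx\|$. Taking $y=q$ proves (5), which also shows that $Mx=0$ implies $x\in\Gamma$. □

A *$\delta$-sample* of $G(z)$ is $\sigma$ times the mean of $1+\lfloor(2\nu/\delta)^{p'}\rfloor$ answers at $z$. It is unbiased and costs at most $Cb(\delta)$ queries. By Lemma 2.3, its error has $L^p$ norm at most $\delta$.

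**Lemma 3.2.** *Let $x\in H_1$, $\delta>0$ and $0<\eta\le\frac12$, and let $m\ge0$ be an integer.*

(i) *With at most $Cb(\delta)\log(1/\eta)$ queries, one can estimate $r(x)$ within $\delta$ with probability at least $1-\eta$.*

(ii) *With at most $C(b(\delta)+m)$ queries, one can compute $\widehat M$ such that $\mathbb E\|\widehat M-Mx\|\le2^{-m}\operatorname{dist}(x,\Gamma)+\delta$.*

(iii) *With at most $C(b(\delta)+m)\log(1/\eta)$ queries, one can compute an estimate of $Mx$ which, if $\operatorname{dist}(x,\Gamma)\le2^m\delta$, has error at most $\delta$ with probability at least $1-\eta$.*

*Proof.* (i) Replace $GKx$ by a $(\delta/24)$-sample in the definition of $r(x)$. Since $J$ is nonexpansive, the mean error is at most $\delta/24$. Now apply Lemma 2.5.

(ii) Put $z_0=v=Kx$. For $1\le i\le m$, let $z_i=J(v-a_i)$, where $a_i$ is a $\delta_i$-sample of $G(z_{i-1})$ and $\delta_i=\frac\delta4(\frac32)^{m-i}$. This takes at most $m+C(\nu/\delta)^{p'}$ queries. By the contraction property,
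$$\mathbb E\|z_m-(v-Yv)\|\le2^{-m}\|Yv\|+\sum_{i=1}^m2^{i-m}\delta_i\le2^{-m}\ell\operatorname{dist}(x,\Gamma)+\delta.$$
Take $\widehat M=\ell^{-2}K^*(v-z_m)$.

(iii) Part (ii), used with $m+6$ and $\delta/48$, gives mean error at most $\delta/24$. Apply Lemma 2.5. □

The next proposition supplies the upper complexity bound.

**Proposition 3.1.** *Assume (A1) and (A3). For $u\in H_1$ and $0<\varepsilon\le\rho$, there is a randomized procedure $\mathrm{Search}(u,\rho,\varepsilon)$ that makes at most*
$$C\,b(\varepsilon)(\rho/\varepsilon)^\theta$$
*queries and returns a point $x$ with $\|x-u\|\le\rho$. If $\operatorname{dist}(u,\Gamma)\le\rho$, then $r(x)\le\varepsilon$ with probability at least $\frac12$.*

*Proof.* It suffices to obtain $r(x)\le C\varepsilon$, since we may then run the procedure with $\varepsilon/C$. Let $D$ be the closed ball with center $u$ and radius $\rho$. The procedures below return a point of $D$ and respect the query bound whether or not $D$ meets $\Gamma$. To analyze their success, fix $q\in\Gamma\cap D$.

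**Case 1: $d=\infty$.** Let $y_0=u$. Given $y_i$, put $v_i=Ky_i$ and compute
$$z_i=J(v_i-a_i),\qquad w_i=v_i-z_i-a_i+a_i',\qquad y_{i+1}=proj_D(y_i-\mu K^*w_i).$$
Here $a_i=G(v_i)+\xi_i$ is the median of five $\varepsilon$-samples, $a_i'=G(z_i)+\xi_i'$ is one $\varepsilon$-sample, and $\mu>0$ is chosen below. Put $s_i=\|v_i-z_i\|$. We have
$$\mathbb E\|\xi_i\|^2\le C\varepsilon^2,\qquad |s_i-r(y_i)|\le\|\xi_i\|,\tag{6}$$
so $\mathbb Es_i^2<\infty$. Since $w_i-\xi_i'\in(F+G)(z_i)$, monotonicity gives
$$\langle w_i-\xi_i',v_i-Kq\rangle\ge\langle w_i-\xi_i',v_i-z_i\rangle\ge\tfrac12s_i^2-\|\xi_i\|s_i\ge\tfrac14s_i^2-\|\xi_i\|^2.$$
The error $\xi_i'$ is conditionally centered. Hence
$$\mathbb E\langle K^*w_i,y_i-q\rangle\ge\tfrac14\mathbb Es_i^2-C\varepsilon^2.\tag{7}$$
The projection inequality and the bound $\|y_i-y_{i+1}\|\le\min\{2\rho,\mu\ell\|w_i\|\}$ yield
$$\mu\langle K^*w_i,y_i-q\rangle\le\tfrac12\big(\|y_i-q\|^2-\|y_{i+1}-q\|^2\big)+(2\rho)^{2-p}(\mu\ell\|w_i\|)^p.\tag{8}$$
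Also $\|w_i\|\le\frac32s_i+\|\xi_i\|+\|\xi_i'\|$ and $s_i^p\le\varepsilon^p+\varepsilon^{p-2}s_i^2$. Therefore $\mathbb E\|w_i\|^p\le C\varepsilon^{p-2}(\mathbb Es_i^2+\varepsilon^2)$. Combining this with (7) and (8), we obtain
$$\tfrac14\mathbb Es_i^2\le\frac{\mathbb E\|y_i-q\|^2-\mathbb E\|y_{i+1}-q\|^2}{2\mu}+C\varepsilon^2+C_1\mu^{p-1}\Big(\frac\rho\varepsilon\Big)^{2-p}(\mathbb Es_i^2+\varepsilon^2),$$
where $C_1$ depends only on $p$ and $\ell$.

Choose $\mu$ so that $C_1\mu^{p-1}(\rho/\varepsilon)^{2-p}=\frac18$. Then $\mu$ is a constant multiple of $(\varepsilon/\rho)^{p'-2}$. Perform $N=\lceil\rho^2/(\mu\varepsilon^2)\rceil\le C(\rho/\varepsilon)^{p'}$ steps, and return a uniformly chosen point $x$ among $y_0,\dots,y_{N-1}$. Summation and (6) give $\mathbb E\,r(x)^2\le C\varepsilon^2$. Markov's inequality completes this case.

**Case 2: $d<\infty$.** Identify $H_1$ with $\mathbb R^d$, with standard basis $e_1,\dots,e_d$. Put $h=(\varepsilon/\rho)^{\theta/d}\le1$ and $\delta=\varepsilon^2/(h\rho)$. By (4),
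$$h^{-d}=(\varepsilon/\delta)^{p'}=(\rho/\varepsilon)^\theta.\tag{9}$$
We first construct a convex body in which a fraction of order $h^d$ of the points have small residual. We then sample from it.

*Step 1: localization.* Let $\delta_j=2^{-j}\rho$, and let $j_*$ be the least $j\ge1$ with $\delta_j\le\delta$. Start with $Q=Q_0=D$. At each level $j=1,\dots,j_*$, repeat the following round.

Choose $x_Q$ and $T$ by Lemma 2.4. At each of the $2d$ points $z=x_Q\pm\frac12Te_i$, compute an estimate $a_z$ of $Mz$ by Lemma 3.2(iii), with accuracy $\delta_j$ and $m=j+1$.

- If $\|T^*a_z\|\le12\rho\delta_j$ for all these $z$, end the level. Put $Q_j=Q$, and let $P_j$ be the convex hull of the $2d$ points.
- Otherwise take the first $z$ violating this inequality, and replace $Q$ by
$$\{x\in Q:\langle a_z,x-z\rangle\le3\rho\delta_j\}.\tag{10}$$

The set (10) contains a neighborhood of $z$, so it is a convex body. Put $e=T^*a_z/\|T^*a_z\|$. The cut removes every point $x_Q+Tw$ with $w\in U$ and $\langle w,e\rangle>\frac34$. This cap of $U$ contains an open ball of radius $\frac18$. Hence each cut removes at least the fraction $(8d)^{-d}$ of the volume of $Q$. Moreover, $P_j\supset x_Q+(2\sqrt d)^{-1}TU$, so
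$$\operatorname{vol}P_j\ge\chi\operatorname{vol}Q_j,\qquad\chi=(2d^{3/2})^{-d}.\tag{11}$$
This also holds for $j=0$ if we set $P_0=Q_0$.

*Step 2: the number of rounds.* Suppose for now that all estimates have the prescribed accuracy. Call $x\in Q$ *$\gamma$-flat for $Q$* if
$$\langle My,x-y\rangle\le\gamma\quad\text{for all }y\in Q.$$
A $\rho\delta_j$-flat point survives the cut (10), because
$$\langle a_z,x-z\rangle\le\langle Mz,x-z\rangle+2\rho\delta_j\le3\rho\delta_j,$$
and it remains flat for the smaller body. In particular, the $0$-flat point $q$ is never removed.

We claim that
$$\text{every point of }P_j\text{ is }20d\rho\delta_j\text{-flat for }Q_j.\tag{12}$$
For $j=0$ this follows from $\|My\|\le\|y-q\|\le2\rho$. For $j\ge1$, a vertex $z$ of $P_j$ and a point $y\in Q_j$ satisfy
$$\langle My,z-y\rangle\le\langle Mz,z-y\rangle\le12\rho\delta_j\big(d+\tfrac12\big)+2\rho\delta_j\le20d\rho\delta_j.$$
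The left side is affine in $z$, so (12) follows.

By (12) and the $0$-flatness of $q$, the set $q+(40d)^{-1}(P_{j-1}-q)$ consists of $\rho\delta_j$-flat points of $Q_{j-1}$. It therefore survives level $j$. By (11), its volume is at least $\chi(40d)^{-d}\operatorname{vol}Q_{j-1}$. Consequently each level ends within $n_d$ rounds, where $n_d$ is the least integer with
$$\big(1-(8d)^{-d}\big)^{n_d}<\chi(40d)^{-d}.$$

We let the procedure abort and return $u$ if some level has not ended after $n_d$ rounds. We assign failure probability $2^{j-j_*}/(32dn_d)$ to each estimate at level $j$. Then all estimates are accurate with probability at least $\frac78$. Since $\delta_{j_*}\ge\delta/2$ and $j_*\le1+2\log_2(\rho/\varepsilon)$, the number of queries is at most
$$C\sum_{j=1}^{j_*}\big(b(\delta_j)+j\big)(j_*-j+1)\le C\big(b(\delta)+j_*^3\big)\le Cb(\varepsilon)(\rho/\varepsilon)^\theta,$$
where the last inequality uses (9).

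*Step 3: sampling.* Assume again that the estimates were accurate. Let $x\in P_{j_*}$ and $y=q+\frac h2(x-q)\in Q_{j_*}$. By (12),
$$\langle My,y-q\rangle=\frac h{2-h}\langle My,x-y\rangle\le20dh\rho\delta=20d\varepsilon^2.$$
Thus $r(y)\le C\varepsilon$ by (5). By (11), such points $y$ occupy at least the fraction $\chi(h/2)^d$ of $Q_{j_*}$.

Draw $N$ independent uniform points from $Q_{j_*}$, where $N$ is the least power of two not smaller than $3\chi^{-1}(2/h)^d$. With probability at least $1-e^{-3}>\frac78$, one of them has residual at most $C\varepsilon$.

*Step 4: selection.* In round $i=0,1,\dots$, estimate the residual of each remaining point within $\tau_i=2^{-i/(2p')}\varepsilon$, with failure probability $\pi_i=2^{-i}/48$. Keep the half with the smallest estimates. Return the last remaining point.

By Markov's inequality, except with probability $3\pi_i$, a fixed best remaining point is estimated accurately and fewer than half of the estimates are inaccurate. The retained half then contains either that best point or an accurately estimated point with no larger estimate. So the least residual increases by at most $2\tau_i$. Over all rounds it increases by at most $C\varepsilon$, except with probability $\sum3\pi_i\le\frac18$.

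By Lemma 3.2(i) and (9), this step costs at most
$$C\sum_{i\ge0}N2^{-i}\,b(\varepsilon)2^{i/2}(i+1)\le Cb(\varepsilon)(\rho/\varepsilon)^\theta$$
queries. The total failure probability is at most $\frac38$. □

We now state the algorithm. Fix $\eta\in(0,\frac12]$ and a sequence $\{\lambda_k\}\subset(0,1)$. Put
$$\varepsilon_k=2^{-k},\qquad\eta_k=\frac\eta{(k+2)^2},\qquad m_k=\lceil\log_2(2/\eta_k)\rceil.$$

**Algorithm 3.1.** *Choose $u_0\in H_1$. At stage $k=0,1,\dots$, do the following.*

*Step 1. For $j=0,1,\dots$, call $\mathrm{Search}(u_k,2^j\varepsilon_k,\varepsilon_k)$ up to $m_k$ times. After each call, estimate the residual of the returned point within $\varepsilon_k$, with failure probability $2^{-j-2}\eta_k/m_k$. Stop at the first point whose estimate is at most $2\varepsilon_k$, and output it as $x_k$.*

*Step 2. Compute an estimate $\widehat M_k$ of $Mu_k$ by Lemma 3.2(ii), with $m=k$ and $\delta=\varepsilon_k$. Set*
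$$u_{k+1}=\lambda_k\phi(u_k)+(I-\lambda_kB)(u_k-\widehat M_k).\tag{13}$$

**Theorem 3.1.** *Assume (A1)–(A3). Let $\lambda_k\le1/\|B\|$, $\lambda_k\to0$ and $\sum\lambda_k=\infty$. Let $q^\dagger$ be the point (3), and put*
$$R=1+\|u_0-q^\dagger\|+\frac{\|\phi(q^\dagger)-Bq^\dagger\|}{\varpi-\kappa}.$$

(i) *Almost surely, every stage of Algorithm 3.1 ends, and both $\{u_k\}$ and $\{x_k\}$ converge strongly to $q^\dagger$.*

(ii) *With probability at least $1-\eta$, the following holds for all $k$: we have $r(x_k)\le3\varepsilon_k$, and stages $0,\dots,k$ together make at most*
$$C\Big(1+\Big(\frac\nu{\varepsilon_k}\Big)^{p'}\Big)\Big(\frac R{\varepsilon_k}\Big)^\theta\log(k+2)\tag{14}$$
*queries. Here $C$ depends only on $p,\ell,d,\eta$.*

*Proof.* Put $\zeta_k=\|\widehat M_k-Mu_k\|$. Since $I-M$ is nonexpansive and fixes $q^\dagger$, equation (13) gives
$$\|u_{k+1}-q^\dagger\|\le\big(1-(\varpi-\kappa)\lambda_k\big)\|u_k-q^\dagger\|+\lambda_k\|\phi(q^\dagger)-Bq^\dagger\|+\zeta_k.$$
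By induction, $1+\|u_k-q^\dagger\|\le S_k$, where $S_k=R+\sum_{i<k}\zeta_i$. Lemma 3.2(ii) then yields $\mathbb ES_{k+1}\le(1+2^{-k})\mathbb ES_k$. Hence
$$\mathbb E\sup_kS_k\le8R,\tag{15}$$
and $\sum\zeta_k<\infty$ almost surely.

Let $\{\bar u_k\}$ be the sequence of Lemma 2.1 with $\bar u_0=u_0$. It converges to $q^\dagger$ by Lemmas 2.1 and 3.1. Moreover,
$$\|u_{k+1}-\bar u_{k+1}\|\le\big(1-(\varpi-\kappa)\lambda_k\big)\|u_k-\bar u_k\|+\zeta_k.$$
Lemma 2.2 shows that $u_k\to q^\dagger$ almost surely.

Next, condition on the history before stage $k$. Let $j_k$ be the least $j\ge0$ with $2^j\varepsilon_k\ge\operatorname{dist}(u_k,\Gamma)$. At each index $j\ge j_k$ that is reached, the first returned point is accepted with conditional probability at least $\frac14$. So the stage ends almost surely.

The probability that some acceptance test in Step 1 is inaccurate is at most $\sum_j2^{-j-2}\eta_k=\eta_k/2$. The probability that all $m_k$ calls at index $j_k$ are made and return residual greater than $\varepsilon_k$ is at most $2^{-m_k}\le\eta_k/2$. Thus, outside an event $E_k$ of probability at most $\eta_k$, Step 1 ends at an index $j\le j_k$, and
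$$r(x_k)\le3\varepsilon_k,\qquad\|x_k-u_k\|\le2^{j_k}\varepsilon_k\le\varepsilon_k+2\|u_k-q^\dagger\|.\tag{16}$$
By the Borel–Cantelli lemma, almost surely (16) holds for all large $k$. This proves (i).

We have $\sum\eta_k\le2\eta/3$. By (15), with probability at least $1-\eta$, no $E_k$ occurs and $\sup_kS_k\le24R/\eta$. On this event $2^{j_k}\le48R/(\eta\varepsilon_k)$. By Proposition 3.1 and Lemma 3.2, stage $k$ makes at most
$$Cb(\varepsilon_k)\Big[m_k\sum_{j=0}^{j_k}\big(2^{\theta j}+j+m_k\big)+k\Big]$$
queries. With constants now allowed to depend on $\eta$, we have $m_k\le C\log(k+2)$ and $(j_k+1)m_k+k\le C(R/\varepsilon_k)^\theta$. So the cost of stage $k$ is bounded by (14). These bounds grow at least geometrically in $k$, and summing them proves (ii). □

We next show that the powers of $\varepsilon_k$ in (14) cannot be improved. A *method* is any rule that chooses queries and outputs from the earlier answers, internal randomness, and the data other than $g,\psi,\varphi$.

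**Theorem 3.2.** *Let $1<p\le2$, $\dim H_1=d\in\{1,2,\dots,\infty\}$ and $H_2=H_1\times\mathbb R$. Consider all problems satisfying (A1) and (A3) with $L=1$, $\ell=2$ and $\operatorname{dist}(0,\Gamma)\le\rho$. Let $N(\varepsilon)$ be the least $N$ such that some method, on each of these problems, returns within $N$ queries a point with $r(x)\le\varepsilon$ with probability at least $\frac12$. If $0<\varepsilon\le\min\{\nu,16^{-2-p'}\rho\}$, then*
$$c\Big(\frac\nu\varepsilon\Big)^{p'}\Big(\frac\rho\varepsilon\Big)^\theta\le N(\varepsilon)\le C\Big(\frac\nu\varepsilon\Big)^{p'}\Big(\frac\rho\varepsilon\Big)^\theta,\tag{17}$$
*where $c>0$ depends only on $p$, and $C$ only on $p$ and $d$. The lower bound holds even if $f=0$, $g=0$, $\psi=I$, $A$ is an isometry and $\varphi$ is a proximity operator.*

*Proof.* The upper bound follows from Proposition 3.1. For the lower bound, take $f=0$, $g=0$, $\psi=I$ and $Ax=(x,0)$. Put
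$$a=8\varepsilon,\qquad t=\frac\rho8\Big(\frac a\rho\Big)^{\theta/d},\qquad\delta=\frac{a^2}t=8a\Big(\frac a\rho\Big)^{\theta/p'},$$
where $\theta/d=0$ if $d=\infty$. Since $\theta/p'\ge1/(1+p')$, the restriction on $\varepsilon$ gives $\delta\le a/2$.

The closed ball with center $0$ and radius $\rho$ contains a finite set $\mathcal Q$ of $n\ge4(\rho/a)^\theta$ points at mutual distances at least $2t$. Indeed, for $d<\infty$, a maximal separated set has at least $(\rho/2t)^d$ points, by comparison of volumes. For $d=\infty$, use orthogonal vectors of length $\rho$.

For $q\in\mathcal Q$, define on $H_2$
$$\Psi_q(x,y)=\tfrac12(y-a)^2+\delta\|x-q\|,\qquad\Phi_q=\max\{\Psi_q,a^2/2\},\qquad\varphi_q=\operatorname{prox}_{\Phi_q}.$$
Both $\varphi_q$ and $I-\varphi_q$ are firmly nonexpansive, and $Fix(\varphi_q)=\{\Psi_q\le a^2/2\}$. So the problem with $\varphi=\varphi_q$ is admissible and has $\Gamma=\{q\}$.

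We compare $\varphi_q$ with the reference map $\varphi_*(x,y)=(x,(y+a)/2)$. Put $\Delta_q=\varphi_q-\varphi_*$. We have
$$\operatorname{prox}_{\Psi_q}(x,y)=\big(x',(y+a)/2\big)\quad\text{with}\quad\|x'-x\|\le\delta.$$
By Lemma 2.6, $\varphi_q(x,y)$ lies within $a$ of this point. If $\|x-q\|\ge t$, the value of $\Psi_q$ at this point is at least $\delta(t-\delta)\ge a^2/2$, and Lemma 2.6 shows that the two points coincide. Recalling that $\sigma=\frac12$, we obtain
$$\begin{aligned}&\|\Delta_q(x,y)\|\le2a&&\text{for all }(x,y),\\&\|\Delta_q(x,y)\|\le\delta\quad\text{and}\quad r(x)\ge a/4>\varepsilon&&\text{if }\|x-q\|\ge t.\end{aligned}\tag{18}$$

Let $g$ and $\psi$ be reported exactly. At $z\in H_2$, put $\pi_q(z)=\min\{1,(2\|\Delta_q(z)\|/\nu)^{p'}\}$. With probability $\pi_q(z)$, the reported value of $\varphi_q(z)$ is $\varphi_*(z)+\Delta_q(z)/\pi_q(z)$. Otherwise it is $\varphi_*(z)$. This answer is unbiased. Its error vanishes if $\pi_q(z)\in\{0,1\}$, and otherwise has $L^p$ norm at most $2\|\Delta_q(z)\|\pi_q(z)^{-1/p'}=\nu$. Thus (A3) holds.

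Take a method that succeeds within $N$ queries with probability at least $\frac12$ on each of these problems. Choose $q$ uniformly from $\mathcal Q$. Fix the method's internal randomness, and consider the reference run in which $\varphi_*$ supplies all answers, up to $N$ queries. This run does not depend on $q$.

Any $x$ satisfies $\|x-q\|<t$ for at most one $q\in\mathcal Q$. By (18), the actual run departs from the reference run with probability at most
$$N\Big[\Big(\frac{2\delta}\nu\Big)^{p'}+\frac1n\Big(\frac{4a}\nu\Big)^{p'}\Big]\le2\cdot16^{p'}N\Big(\frac a\nu\Big)^{p'}\Big(\frac a\rho\Big)^\theta.\tag{19}$$
Again by (18), the output of the reference run, if there is one, has residual at most $\varepsilon$ with probability at most $1/n\le\frac14$. Averaging over the internal randomness, we see that the right side of (19) is at least $\frac14$. This proves (17). □

Finally, a bounded first moment is not enough for convergence.

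**Theorem 3.3.** *Let $H_1=H_2=\mathbb R$ and $\nu>0$, and take $p=1$ in (A3). No method produces, on every problem satisfying (A1) and (A3), a sequence that converges in probability to a point of $\Gamma$, with each term obtained after finitely many queries.*

*Proof.* Suppose that such a method exists. Let $A=\varphi=\psi=I$, let $f$ be the normal cone of $[-1,1]$, and let $g$ be constant. If $g\equiv c\neq0$, then $\Gamma=\{-\operatorname{sgn}c\}$.

Put $c_{-1}=0$ and $c_k=\frac\nu8(-\frac12)^k$ for $k\ge0$. For independent Bernoulli variables $\beta_j$ with means $\pi_j>0$, define
$$X_k=\sum_{j=0}^k(c_j-c_{j-1})\frac{\beta_j}{\pi_j}.$$
Then $\mathbb EX_k=c_k$ and $\mathbb E|X_k|\le\sum_j|c_j-c_{j-1}|=\nu/2$. Hence independent copies of $X_k$ are admissible answers for $g\equiv c_k$. Likewise, copies of the $L^1$ limit $X_\infty$ are admissible answers for $g\equiv0$.

We choose the $\pi_j$ inductively, starting with $\pi_0=1$. Once $X_k$ is defined, there are integers $n_k$ and $N_k$, larger than their predecessors, with the following property. With probability at least $0.9$, the method supplied with copies of $X_k$ produces $x_{n_k}$ within $N_k$ queries, and $|x_{n_k}+(-1)^k|<\frac12$. Set $\pi_{k+1}=2^{-k-1}/(10N_k)$.

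The first $N_k$ copies of $X_k$ and $X_\infty$ can be coupled to agree except with probability $N_k\sum_{j>k}\pi_j\le0.1$. So, on the problem with answers $X_\infty$, we have $|x_{n_k}+(-1)^k|<\frac12$ with probability at least $0.8$, for every $k$. Thus $|x_{n_{k+1}}-x_{n_k}|>1$ with probability at least $0.6$, contradicting convergence in probability. □

**Remark 3.1.** For $\nu=0$ the sequence $\{u_k\}$ is deterministic, and Theorem 3.1 gives the limit obtained in [22] without inverse strong monotonicity of $g$. The operators used in the lower bound of Theorem 3.2 and in Theorem 3.3 all satisfy the hypotheses of [22]. Both obstructions therefore already occur in that class.

**Remark 3.2.** Algorithm 3.1 does not need to know $R$. Our bounds count queries only, and exclude the geometric computations in Case 2 of Proposition 3.1, whose constants grow rapidly with $d$. Case 1 is valid in every dimension, and gives Theorem 3.1 with $p'$ in place of $\theta$ and a constant independent of $d$. The factor $\log(k+2)$ in (14), of order $\log\log(1/\varepsilon_k)$, comes from making the failure probabilities summable. It is absent for a single prescribed accuracy, by (17). We do not know whether it is necessary for an almost surely convergent sequence.
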